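# On the Optimal Private and Public Sample Complexities of Learning Halfspaces in the Non-interactive Local Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many private examples and public unlabeled examples are needed to learn a halfspace in $\mathbb R^d$ to error $\alpha$ under non-interactive $\epsilon$-local differential privacy (NLDP). Su, Xu and Wang (2022) use $O(d/\alpha^4)$ public examples for bounded marginals with anti-concentration and anti-anti-concentration. Under weaker assumptions, we show that one linear program succeeds with $O(d/\alpha^2)$ public and $O(R^2d/(\epsilon^2\alpha^2))$ private examples, where $R$ bounds the norm of most of the data. For isotropic log-concave marginals the private bound is $O(d^2/(\epsilon^2\alpha^2))$, and we prove that both bounds are optimal. If the marginal is also sub-Gaussian, we determine the trade-off between the two resources. With $n=d^{\ell}/(\epsilon^2\alpha^2)\gtrsim d^2/(\epsilon^2\alpha^2)$ private examples, $\Theta(d/(\alpha^2\ell^{3/2}))$ public examples are necessary and sufficient, for $\ell$ up to order $\min\{\sqrt d,\alpha^{-1/6}\}$.

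## 1 Introduction

Learning algorithms often run on records that their owners do not wish to reveal. Differential privacy [DMNS06] limits what a computation discloses about any one record. In its *local* model, users randomize their own records, so the server need not be trusted. Rounds of communication are slow, which makes one-round protocols especially attractive.

One round is a severe restriction for PAC learning [KLNRS11]. Halfspaces then require exponentially many users [DF19], even with a margin [DF20]. Daniely and Feldman [DF19] showed that public unlabeled data makes large-margin halfspaces learnable. Su, Xu and Wang [SXW22] replaced the margin by assumptions on the marginal and stated the following result.

**Theorem 1 (as stated in [SXW22, Section 4]).** *Suppose the marginal is isotropic, satisfies anti-concentration and anti-anti-concentration with constant parameters, and has $\|x\|\le R=O(1)$. Then an efficient $(\epsilon,\delta)$-NLDP algorithm reaches error $\alpha$ with probability $1-\beta$ from $m=O(d/\alpha^4)$ public and $n=\tilde O(d\log^2(1/\beta)\,\mathrm{Poly}(\log\frac1\delta,\frac1\epsilon))$ private examples.*

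This leaves three difficulties. First, isotropy gives $R^2\ge d$, so the assumption $R=O(1)$ bounds the dimension. Second, $n$ cannot be independent of $\alpha$ (Remark 2). We therefore compare with the form $\tilde O(d\,\mathrm{Poly}(1/\epsilon,1/\alpha))$ given in the introduction of [SXW22]. Third, the result does not say how much public data is necessary. We obtain the following.

1. We give an efficient pure $\epsilon$-NLDP learner with $m=O(d/\alpha^2)$ and $n=O(R^2d/(\epsilon^2\alpha^2))$ (Theorem 2). The marginal may be unbounded. For isotropic log-concave marginals, $n=O(d^2/(\epsilon^2\alpha^2))$.

2. For log-concave marginals, both bounds are optimal up to constants. The private bound cannot be lowered with any amount of public data (Theorem 4). In large dimension, the public bound cannot be lowered even if $n$ is multiplied by any fixed polynomial in $d$ (Theorem 5).

3. For sub-Gaussian log-concave marginals, a second algorithm exchanges private data for public data (Theorem 3). It matches our lower bound, giving the trade-off $m=\Theta(d/(\alpha^2\ell^{3/2}))$ (Corollary 1).

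The lemmas are proved in the appendix.

## 2 Related Work

| Method | Private data | Public data | Assumption |
|---|---|---|---|
| [DF19], as quantified in [SXW22] | $\tilde O\big(\frac{d^{10}}{\epsilon^2\gamma^{12}\alpha^6}\big)$ | same | margin $\gamma$ |
| [SXW22] | $\tilde O(d\,\mathrm{Poly}(\frac1\epsilon,\frac1\alpha))$ | $O(d/\alpha^4)$ | well-behaved, $R=O(1)$ |
| Theorem 2 | $O\big(\frac{R^2d}{\epsilon^2\alpha^2}\big)$ | $O(d/\alpha^2)$ | well-behaved, any $R$ |
| Theorem 2 | $O\big(\frac{d^2}{\epsilon^2\alpha^3}\big)$ | $O(d/\alpha^2)$ | well-behaved, no norm bound |
| Theorems 2, 4, 5 | $\Theta\big(\frac{d^2}{\epsilon^2\alpha^2}\big)$ | $\Theta(d/\alpha^2)$ | log-concave |
| Corollary 1 | $\frac{d^\ell}{\epsilon^2\alpha^2}$ | $\Theta\big(\frac{d}{\alpha^2\ell^{3/2}}\big)$ | sub-Gaussian log-concave |

*Table 1: Sample complexities at constant failure probability. Except in the first row, marginals are isotropic.*

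The closest work is [SXW22], which labels the public data with a privately trained weak classifier. We instead start from the observation of [DF19] that the labels are needed only through $\mathbb E[yx]$. The same statistic is used for generalized linear models in [WHZGX19]. Recovering a halfspace from it is the Chow parameters problem [DDFS14, DKS18]. Our analysis recovers the halfspace with error linear in the estimation error, assuming no moments beyond the second.

Polynomial approximation was used in NLDP by [ZMW17]. We combine it with the classical idea of correcting a rough estimator in one step.

Our private lower bound follows the information-contraction approach of [DJW18]. Our public lower bound uses moment matching in hidden directions [DKS17]. Moment matching was applied to NLDP without public data in [DF20]. We also use a second-moment argument familiar from planted problems [BMVVX18]. The new ingredient is a moment-matching perturbation of the Gaussian that preserves log-concavity and noiseless labels, and has optimal size.

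Recent work on central privacy [KT26] and on local privacy of labels alone [CGKMSZ26] concerns different models.

## 3 Preliminaries

**Notations.** Throughout, $d\ge2$, $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$. Norms of vectors and tensors are Euclidean. Positive constants $c,C$ may change from line to line and depend only on the parameters $U,r,\sigma$ below. We write $\phi$ for the standard normal density and $\mathcal N$ for $N(0,I_d)$.

### 3.1 PAC Learning Halfspaces

Let $f_w(x)=\mathrm{sign}\langle w,x\rangle$. As in [SXW22], an example is $(x,y)$ with $x\sim\mathcal P_x$ and $y=f_{w^*}(x)$, for an unknown unit vector $w^*$. Put $\mathrm{dis}(w,w')=\Pr[f_w(x)\ne f_{w'}(x)]$. The error of $w$ is $\mathrm{dis}(w,w^*)$.

**Definition 1.** A distribution is *isotropic* if it has mean zero and identity covariance. An isotropic distribution is *$(U,r)$-well-behaved* if every two-dimensional projection has density at most $U$ everywhere and at least $1/U$ on the centered disc of radius $r$. These are the anti-concentration and anti-anti-concentration conditions of [DKTZ20]. For $\sigma\ge1$, a distribution is *$\sigma$-sub-Gaussian* if $(\mathbb E|\langle e,x\rangle|^q)^{1/q}\le\sigma\sqrt q$ for all unit $e$ and $q\ge2$.

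### 3.2 Differential Privacy

**Definition 2.** A randomizer $\mathcal R$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal R(z)\in E]\le e^\epsilon\Pr[\mathcal R(z')\in E]+\delta$ for all inputs $z,z'$ and events $E$. In an *$(\epsilon,\delta)$-NLDP learner*, the server receives $D'=(q_1,\dots,q_m)\sim\mathcal P_x^m$ and chooses $n$ such randomizers. Each is applied to a fresh labeled example. The server then outputs a classifier. We omit $\delta$ when it is zero.

Our lower bounds allow arbitrary output classifiers, and randomizers that depend on $D'$ and on public coins. Our algorithms output halfspaces, and their randomizers do not depend on $D'$.

We use the following version $Q_B$ of the mechanism of [DJW18]. Given $v\in\mathbb R^D$ with $\|v\|\le B$, draw a uniform unit vector $g$. Then draw $s\in\{\pm1\}$ with conditional mean $\tanh(\epsilon/2)\frac{\|v\|}{B}\mathrm{sign}\langle g,v\rangle$, and set
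$$Q_B(v)=\frac{B\,s\,g}{\tanh(\epsilon/2)\,\mathbb E|g_1|}.$$
This is $\epsilon$-private because $\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon$. Rotation invariance and $\mathbb E|g_1|\ge c/\sqrt D$ give
$$\mathbb EQ_B(v)=v,\qquad \|Q_B(v)\|\le CB\sqrt D/\epsilon.\tag{1}$$
If $g$ comes from public coins, the user sends a single bit.

### 3.3 Standard Tools

**(F1)** [LV07, KLT09] There is an absolute constant $A$ such that every projection of an isotropic log-concave distribution onto at most three dimensions has density at most $Ae^{-\|z\|/A}$, and at least $1/A$ for $\|z\|\le1/9$. In particular, such distributions are well-behaved.

**(F2)** [Pin94] Let $Z_1,\dots,Z_N$ be i.i.d. vectors with $\|Z_i\|\le B$ and $\mathbb E\|Z_i\|^2\le V$. With probability $1-\beta$, their average is within $C\big(\sqrt{V\log(2/\beta)/N}+B\log(2/\beta)/N\big)$ of its mean.

**(F3)** [AB99, Chapter 5] Let a family of sets have VC dimension $V$, and let $m\ge C(V\log(2/p)+\log(2/\beta))/p$. With probability $1-\beta$, every set in the family of probability at least $p$ contains at least $pm/2$ of $m$ i.i.d. points.

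**(F4)** (Fano's inequality; see [DW13].) Let $v,Y$ be random, and let $A(Y)$ be a set determined by $Y$. If every possible value of $A(Y)$ has prior mass at most $e^{-b}$, then $\Pr[v\in A(Y)]\le(I(v;Y)+\log2)/b$.

**(F5)** (Markov's polynomial inequality.) On an interval of length $L$, a polynomial of degree at most $J$ satisfies $\max|p'|\le(2J^2/L)\max|p|$.

## 4 NLDP Algorithm via Linear Programming

We work under either of two assumptions, with $R$ known to the learner.

- **(A1)** $\mathcal P_x$ is $(U,r)$-well-behaved and $\Pr[\|x\|>R]\le\alpha/4$, where $\sqrt d\le R\le2\sqrt{d/\alpha}$.
- **(A2)** $\mathcal P_x$ is isotropic log-concave and $R=C_0\sqrt d$, for a large absolute constant $C_0$.

By Markov's inequality, every well-behaved distribution satisfies (A1) with $R=2\sqrt{d/\alpha}$. So (A1) imposes no tail condition, and a larger radius is never needed.

Write $\bar x=x\,\mathbf 1\{\|x\|\le R\}$. For a public sample $D'$ define
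$$N(w)=\frac1m\sum_{j}|\langle w,\bar q_j\rangle|,\qquad \mu_{D'}=\frac1m\sum_j f_{w^*}(q_j)\,\bar q_j,\qquad\mu=\mathbb E[y\bar x].$$
Isotropy gives $\|\mu\|\le1$. Let $\mathrm{LP}(\hat\mu,D')$ be a minimizer of $N(w)$ subject to $\langle w,\hat\mu\rangle=1$, rescaled to unit length. It is computed by one linear program.

> **Algorithm 1.**
> 1. User $i$ sends $Q_R(y_i\bar x_i)$.
> 2. The server averages the messages to obtain $\hat\mu$.
> 3. Return $\mathrm{LP}(\hat\mu,D')$.

**Theorem 2.** *Under (A1) or (A2), Algorithm 1 is an efficient $\epsilon$-NLDP learner. It has error at most $\alpha$ with probability at least $1-\beta$ whenever*
$$n\ge\frac{CR^2d\log(2/\beta)}{\epsilon^2\alpha^2},\qquad m\ge\frac{Cd\log(2/\beta)}{\alpha^2}.$$

**Remark 1.** Section 5 of [SXW22] treats mixtures $x=z+y\mu_0$ with $\|\mu_0\|=\Theta(1)$ and $\|x\|\le R$. Here $z$ is independent of $y$, isotropic and sub-exponential, with bounded one-dimensional densities. Their algorithm uses $\tilde O(d/\alpha^2)$ public examples and returns a list of classifiers. In that model $\mu=\mu_0$, so Steps 1 and 2 already give a single classifier without public data.

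Indeed, let $\|\hat\mu-\mu_0\|\le\eta$ and $L=C\log(2/\alpha)$. Disagreement between $f_{\hat\mu}$ and $f_{\mu_0}$ requires $|\langle\hat\mu-\mu_0,x\rangle|>\eta L$ or $|\langle\mu_0,x\rangle|\le\eta L$. This has probability at most $\alpha/2+O(\eta L)$. By (1) and (F2), $\tilde O(R^2d/(\epsilon^2\alpha^2))$ users make it at most $\alpha$.

### 4.1 Proof of Theorem 2

The first lemma finds a constant fraction of every disagreement region away from its apex. The second uses this to show that the linear program is stable.

**Lemma 1.** *Under (A1) or (A2), there is a constant $\kappa\in(0,1/2]$ such that, for all unit $w,w'$ with $\mathrm{dis}(w,w')\ge\alpha$, the set*
$$W(w,w')=\{x:\ \langle w,x\rangle\langle w',x\rangle<0,\ \ |\langle w-w',x\rangle|\ge\kappa\|w-w'\|,\ \ \|x\|\le R\}$$
*has probability at least $\kappa\,\mathrm{dis}(w,w')$.*

**Lemma 2.** *Assume (A1) or (A2). Let $c_0=\kappa^4/16$ and $m\ge C(d\log(2/\alpha)+\log(2/\beta))/\alpha$. With probability $1-\beta$ over $D'$, the following holds for every $\hat\mu$: if $\|\mu_{D'}\|\le2$ and $\|\hat\mu-\mu_{D'}\|\le c_0\alpha$, then $\mathrm{LP}(\hat\mu,D')$ has error at most $\alpha$.*

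**Proof of Theorem 2.** Privacy follows from that of $Q_R$. By (1) and (F2), $\|\hat\mu-\mu\|\le c_0\alpha/2$ with probability $1-\beta/3$. The summands of $\mu_{D'}$ have second moment at most $d$ and norm at most $R\le Cd/\alpha$. So (F2) also gives $\|\mu_{D'}-\mu\|\le c_0\alpha/2$ with probability $1-\beta/3$, and then $\|\mu_{D'}\|\le2$. Apply Lemma 2 with failure probability $\beta/3$. ∎

## 5 NLDP Algorithm via Higher Moments

Algorithm 1 needs $d/\alpha^2$ public examples because $\mu_{D'}$ fluctuates around $\mu$. Once a rough classifier is known, however, only the labels near its boundary are in doubt. Higher moments let the server focus on this region after the messages have been sent.

Assume (A2), and that $\mathcal P_x$ is $\sigma$-sub-Gaussian. Fix an integer $K\ge2$, let $T_K$ be the Chebyshev polynomial of degree $K$, and put
$$\Lambda=6\sigma\sqrt K,\qquad\tau=\frac{\Lambda}{K^2},\qquad p(t)=\frac\tau t\Big(1-T_K\big(1-\tfrac t\Lambda\big)\Big)=\sum_{j=0}^{K-1}p_jt^j .$$

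> **Algorithm 2.**
> 1. User $i$ sets $z_i=y_i\bar x_i/R$ and sends $Q_{\sqrt K}(z_i,z_i^{\otimes2},\dots,z_i^{\otimes K})$. Let $\hat\Phi=(\hat\Phi_1,\dots,\hat\Phi_K)$ be the average message.
> 2. Split $D'$ into halves $D_1,D_2$, and compute $w_0=\mathrm{LP}(R\hat\Phi_1,D_1)$.
> 3. Set $\hat G=\sum_{j=0}^{K-1}p_jR^{j+1}\hat\Phi_{j+1}[w_0^{\otimes j}]\in\mathbb R^d$, where the brackets contract the first $j$ indices.
> 4. Set $\tilde\mu=\hat G+\frac1{|D_2|}\sum_{q\in D_2}\big(1-p(|\langle w_0,q\rangle|)\big)f_{w_0}(q)\,\bar q$.
> 5. Return $\mathrm{LP}(\tilde\mu,D_2)$.

**Theorem 3.** *Let $\mathcal P_x$ be isotropic, log-concave and $\sigma$-sub-Gaussian, and let $K^6\alpha\le c$. Algorithm 2 is $\epsilon$-NLDP, and has error at most $\alpha$ with probability at least $2/3$ whenever*
$$n\ge\frac{(Cd^2K^3)^K}{\epsilon^2\alpha^2},\qquad m\ge\frac{Cd}{\alpha^2K^{3/2}}.$$

### 5.1 Proof of Theorem 3

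**Lemma 3.** *We have $p_0=1$ and $|p_j|\le\tau^{-j}/(j+1)!$. For every unit $w$, $\mathbb E\,p(|\langle w,x\rangle|)^2\le CK^{-3/2}$.*

**Proof of Theorem 3.** The input of $Q_{\sqrt K}$ has norm at most $\sqrt K$, so the algorithm is private. We use six events, each failing with probability at most $1/20$ when the constants are large.

*Private error.* Let $t=\langle w_0,x\rangle$ and $G=\mathbb E[p(yt)\,y\bar x]$, with $w_0$ held fixed. Lemma 3 and $1/\tau\le K^{3/2}$ give, for every unit $w_0$,
$$\|\hat G-G\|\le2(RK^{3/2})^K\|\hat\Phi-\mathbb E\hat\Phi\|.$$
The right side also bounds $\|R\hat\Phi_1-\mu\|$. By (1), $\mathbb E\|\hat\Phi-\mathbb E\hat\Phi\|^2\le CK^2d^K/(n\epsilon^2)$. By Markov's inequality, we may therefore assume that both errors are at most $c_0\alpha/3$.

*Rough classifier.* Let $\alpha_0=\alpha K^{3/4}\le K^{-3/2}$. Since $m\ge Cd/\alpha_0^2$, we may assume $\|\mu_{D_i}-\mu\|\le c_0\alpha_0/2$ for $i=1,2$. Since $m\ge Cd\alpha^{-7/4}$, we may also assume the conclusion of Lemma 2 for $D_1$ at accuracy $\alpha_0$ and for $D_2$ at accuracy $\alpha$. Thus $w_0$ has error at most $\alpha_0$. The lower density bound in (F1) then gives $\theta_0:=\|w_0-w^*\|\le C\alpha_0$.

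*Correction.* Define
$$Z(x)=\big(f_{w_0}(x)-f_{w^*}(x)-p(|t|)f_{w_0}(x)\big)\bar x,$$
and let $\bar Z$ be its average over $D_2$. Then
$$\tilde\mu-\mu_{D_2}=(\hat G-G)+(\bar Z-\mathbb EZ)+(G+\mathbb EZ).\tag2$$
The sample $D_2$ is independent of $w_0$. By Lemma 3, $\mathbb E\|Z\|^2\le CR^2(\alpha_0+K^{-3/2})\le CdK^{-3/2}$. So we may assume that the middle term has norm at most $c_0\alpha/3$.

The integrands of $G$ and $\mathbb EZ$ cancel wherever $f_{w_0}(x)=y$. Hence
$$G+\mathbb EZ=\mathbb E\big[\mathbf 1\{f_{w_0}(x)\ne y\}\,(p(t)+p(-t)-2)\,y\bar x\big].$$
Lemma 3 gives $|p(t)+p(-t)-2|\le(t/\tau)^2e^{|t|/\tau}$. On the disagreement region, $|t|\le|\langle w_0-w^*,x\rangle|$. Also $\theta_0/\tau\le C\alpha K^{9/4}\le1$. Taking the inner product with any unit vector, Cauchy–Schwarz and sub-Gaussianity give
$$\|G+\mathbb EZ\|\le C(\theta_0/\tau)^2\le C\alpha^2K^{9/2}\le c_0\alpha/3,$$
provided $K^6\alpha$ is small enough. So (2) has norm at most $c_0\alpha$, and Lemma 2 completes the proof. ∎

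## 6 Lower Bounds

In this section, learners are $(\epsilon,\delta)$-NLDP with $n\delta\le1/20$. They must reach error $\alpha$ with probability at least $2/3$ for every target halfspace.

**Theorem 4.** *Let $\alpha\le c$, and let $\mathcal P_x$ be any rotation-invariant distribution with no atom at $0$. Every learner for $\mathcal P_x$ has $n\ge cd^2/(\epsilon^2\alpha^2)$, whatever the value of $m$.*

**Theorem 5.** *Let $d\ge60$, and let $K\ge2$ be an integer with $K^6\alpha\le c$. If a learner works for all 2-sub-Gaussian isotropic log-concave marginals, then*
$$n\le\frac1{\epsilon^2\alpha^2}\Big(\frac d{CK}\Big)^{(K+1)/2}\quad\Longrightarrow\quad m\ge\frac{cd}{\alpha^2K^{3/2}}.$$

Constant $K$ gives the optimality of the public bound in Theorem 2. At the other extreme, for large $d$ and small $\alpha$, a learner with $m<cd/\alpha^{7/4}$ needs $d^{\Omega(\min\{\sqrt d,\,\alpha^{-1/6}\})}$ users.

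**Corollary 1.** *Fix $\sigma\ge2$, let $d\ge60$, and write $n\epsilon^2\alpha^2=d^\ell$. Suppose $d^\ell\ge Cd^2$ and $\ell\le c\min\{\sqrt d,\alpha^{-1/6}\}$. For $\sigma$-sub-Gaussian isotropic log-concave marginals, the least sufficient number of public examples is*
$$m=\Theta\Big(\frac d{\alpha^2\ell^{3/2}}\Big).$$

**Proof.** For the lower bound, use Theorem 5 with $K=\lceil4\ell\rceil$. Since $CK\le\sqrt d$, we have $(d/(CK))^{(K+1)/2}\ge d^\ell$. For the upper bound, use Theorem 2 if $\ell<8$. Otherwise use Theorem 3 with $K=\lfloor\ell/4\rfloor$, for which $(Cd^2K^3)^K\le d^{4K}\le d^\ell$. ∎

**Remark 2.** The uniform distribution on the disc of radius $2$ satisfies the hypotheses of Theorem 1. With $\delta=\alpha^3$ and constant $\epsilon,\beta$, that theorem would give $n=\mathrm{polylog}(1/\alpha)$, contradicting Theorem 4. Its proof treats a deterministic classifier of error at most $3/16$ as a Massart noise oracle. But wherever such a classifier errs, its flip probability is $1$.

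Both lower bounds use a standard reduction (compare [BNS19, CSUZZ19]).

**Lemma 4.** *For every $(\epsilon,\delta)$-private randomizer, there are a probability measure $\nu$ and a randomizer with densities $\pi(o\mid x,y)\in[e^{-\epsilon},e^\epsilon]$ relative to $\nu$, such that the two randomizers are within total variation $\delta$ on every input.*

We replace all randomizers in this way, losing at most $n\delta\le1/20$ in success probability.

### 6.1 Proof of Theorem 4

Let $k=d-1$ and $\theta=4\pi e^{9/2}\alpha$, and assume $\theta^2\le1/20$. Draw $v\sim N(0,\frac{\theta^2}kI_k)$ and use the target $f_{(1,v)}$. By rotation invariance, the disagreement of two halfspaces is their angle divided by $\pi$. The angle between $(1,v)$ and $(1,v')$ is at most $\|v-v'\|$. If $\|v\|,\|v'\|\le1$, its sine is at least $\|v-v'\|/2$.

Condition on $D'$ and the server's coins, which are independent of $v$. Let $M_v(o)\ge e^{-1}$ be the density of one user's message. Then
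$$|M_v(o)-M_{v'}(o)|\le(e^\epsilon-e^{-\epsilon})\|v-v'\|/\pi\le\epsilon\|v-v'\|.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}_vM_v(o)\le\epsilon^2\theta^2/k$. Bounding KL divergence by $\chi^2$, each message has mutual information at most $e\epsilon^2\theta^2/k$ with $v$. The messages are independent given $v$, so the server's view $Y$ satisfies $I(v;Y)\le en\epsilon^2\theta^2/k$.

Let $A(Y)$ be the set of $v$ in the unit ball for which the output has error at most $\alpha$. Its diameter is at most $4\pi\alpha$. A ball of radius $\varrho$ has volume at most $(2\pi e/k)^{k/2}\varrho^k$, so $A(Y)$ has prior mass at most $(4\pi\sqrt e\,\alpha/\theta)^k=e^{-4k}$.

On the other hand, $\Pr[v\in A(Y)]\ge2/3-1/20-\theta^2>1/2$. By (F4), $I(v;Y)\ge2k-\log2\ge k$. Hence $n\ge k^2/(e\epsilon^2\theta^2)$. ∎

### 6.2 Proof of Theorem 5

We rotate a Gaussian halfspace by a small angle, and then perturb the marginal so that no labeled moment of degree at most $K$ changes. For $z\sim N(0,I_2)$, write $t_\psi=z_1\cos\psi+z_2\sin\psi$. Let $\Pi_j$ be the projection onto Hermite polynomials of total degree $j$.

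**Lemma 5.** *Let $K\ge2$ and $0<\theta\le cK^{-6}$. There is a $C^2$ function $h:\mathbb R^2\to\mathbb R$ such that, with*
$$\Delta_y=(1+h)\mathbf 1\{yt_\theta>0\}-\mathbf 1\{yt_0>0\}\qquad(y=\pm1),$$

*(a) $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|_{\rm op}$ are at most $1/4$, and $\mathbb Eh^2\le C\theta^2K^{3/2}$;*

*(b) $\Pi_j\Delta_y=0$ for $j\le K$;*

*(c) $\mathbb E(\Pi_j\Delta_y)^2\le C\theta^2j^2$ for $j>K$.*

**Proof of Theorem 5.** Let $\theta=100\alpha$ and $k=\lfloor d/2\rfloor\ge30$. By (a), it suffices to derive a contradiction from
$$m\,\mathbb Eh^2\le k/8.\tag3$$

*The instances.* Draw independent uniform unit vectors $u$ and $v$, supported on the first $k$ and the next $k$ coordinates respectively. Put $\xi=(u,v)$. For a function $F$ on $\mathbb R^2$, write $F_\xi(x)=F(\langle u,x\rangle,\langle v,x\rangle)$. The marginal $\mathcal P_\xi$ has density $1+h_\xi$ relative to $\mathcal N$. The target is $w_\xi=u\cos\theta+v\sin\theta$.

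Since $h=\Delta_++\Delta_-$ almost everywhere, (b) shows that $\mathcal P_\xi$ is an isotropic probability distribution. By (a), $\nabla^2\log(1+h_\xi)\preceq I/3$, so it is log-concave. Its density is at most $5/4$ times the Gaussian density, so it is 2-sub-Gaussian.

We compare the real experiment with a *decoy* experiment. There the public data still comes from $\mathcal P_\xi$, but users hold $x\sim\mathcal N$ with label $f_u(x)$. In both, success means error at most $\alpha$ with respect to $(\mathcal P_\xi,w_\xi)$.

*Step 1: the learner fails in the decoy experiment.* Let $Y$ consist of $u$ and the server's view. Given $u$ and $D'$, the messages are independent of $v$. Therefore
$$I(v;Y)=I(v;D'\mid u)\le m\,\mathbb E_\xi\mathrm{KL}(\mathcal P_\xi\|\mathcal N)\le m\,\mathbb Eh^2\le k/8.$$
A successful output has error at most $2\alpha$ under $\mathcal N$. If one output succeeds for both $(u,v)$ and $(u,v')$, then $\|v-v'\|\sin\theta\le4\pi\alpha$, and so $\langle v,v'\rangle\ge7/8$. Such a spherical cap has measure at most $e^{-k(7/8)^2/2}\le e^{-k/3}$ [Bal97]. By (F4), the success probability is at most $3/8+(3\log2)/k<0.45$.

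*Step 2: correlations between instances.* For $\xi'=(u',v')$, let $\rho=\max\{|\langle u,u'\rangle|,|\langle v,v'\rangle|\}$. Inner products of functions are taken in $L^2(\mathcal N)$. If $F$ has orthonormal Hermite coefficients $\hat F_{ij}$, then
$$\langle F_\xi,F_{\xi'}\rangle=\sum_{i,j}\hat F_{ij}^2\langle u,u'\rangle^i\langle v,v'\rangle^j.$$
Lemma 5 thus gives $|\langle h_\xi,h_{\xi'}\rangle|\le\rho^2\,\mathbb Eh^2$ and
$$|\langle\Delta_{y,\xi},\Delta_{y,\xi'}\rangle|\le C\theta^2\sum_{j>K}j^2\rho^j\le\Gamma(\rho):=\frac{C\theta^2K^2\rho^{K+1}}{(1-\rho^2)^3}.\tag4$$

*Step 3: the public data leaves these correlations small.* Let $L_\xi=\prod_j(1+h_\xi(q_j))$ and $\bar L=\mathbb E_\xi L_\xi$. The law of $D'$ has density $\bar L$ relative to $\mathcal N^m$. Hence the event $E=\{\bar L\ge1/20\}$ has probability at least $19/20$.

Let $S(D')$ be the mean of $\Gamma(\rho)^2$ for two independent draws from the posterior of $\xi$. This posterior has density $L_\xi/\bar L$ relative to the prior. With $\xi,\xi'$ drawn independently from the prior, (3) gives
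$$\begin{aligned}\mathbb E[\mathbf 1_ES]&\le20\,\mathbb E_{\xi,\xi'}\big[\Gamma(\rho)^2\,\mathbb E_{\mathcal N^m}[L_\xi L_{\xi'}]\big]\\&=20\,\mathbb E_{\xi,\xi'}\big[\Gamma(\rho)^2(1+\langle h_\xi,h_{\xi'}\rangle)^m\big]\le20\,\mathbb E_{\xi,\xi'}\big[\Gamma(\rho)^2e^{k\rho^2/8}\big].\end{aligned}$$
Each of $\langle u,u'\rangle$ and $\langle v,v'\rangle$ has density at most $\sqrt k(1-s^2)^{(k-3)/2}$ on $[-1,1]$. Since $k\ge30$, we have $(1-s^2)^{(k-15)/2}\le e^{-ks^2/4}$. Therefore
$$\mathbb E[\mathbf 1_ES]\le C\theta^4K^4\sqrt k\int_{\mathbb R}s^{2K+2}e^{-ks^2/8}\,ds\le\theta^4(CK/d)^{K+1}.\tag5$$

*Step 4: the experiments are close.* Condition on $D'$ and the server's coins, which fixes the randomizers. For one user put $g_{o,y}=\pi(o\mid\cdot,y)-1$, so that $|g_{o,y}|\le2\epsilon$. Since $\Delta_y$ has mean zero, the real and decoy message densities differ by $\sum_y\langle g_{o,y},\Delta_{y,\xi}\rangle$. The decoy density is at least $e^{-1}$. So the KL divergence of the real message from the decoy message is at most
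$$2e\sum_y\int\langle g_{o,y},\Delta_{y,\xi}\rangle^2\,d\nu(o).$$
For any fixed $g$, Cauchy–Schwarz and (4) give
$$\mathbb E[\langle g,\Delta_{y,\xi}\rangle^2\mid D']=\big\langle g\otimes g,\ \mathbb E[\Delta_{y,\xi}\otimes\Delta_{y,\xi}\mid D']\big\rangle\le\|g\|^2\sqrt{S(D')}.$$
Let $H$ be the KL divergence between the full message sequences given $\xi$, $D'$ and the coins. Summing over users and using (5),
$$\mathbb E[\mathbf 1_EH]\le Cn\epsilon^2\sqrt{\mathbb E[\mathbf 1_ES]}\le n\epsilon^2\alpha^2(CK/d)^{(K+1)/2}\le1/200,$$
if the constant in the hypothesis on $n$ is large enough. By Pinsker's inequality, the two joint laws of $\xi$ and the server's view are within total variation $1/20+\sqrt{1/400}=1/10$.

Including the loss from Lemma 4, the learner succeeds with probability at most $0.45+0.1+0.05<2/3$. This is a contradiction. ∎

## 7 Conclusion

One linear program lowers the public sample complexity in [SXW22] from $d/\alpha^4$ to $d/\alpha^2$, with pure privacy and no boundedness assumption. For log-concave marginals both of its sample complexities are optimal. For sub-Gaussian log-concave marginals, additional users reduce the public data by a factor of order $\ell^{3/2}$ and no more, throughout the range of Corollary 1. The exact trade-off without sub-Gaussian tails remains open, as does the optimal private sample complexity when $R\gg\sqrt d$.

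## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- [Bal97] K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- [BMVVX18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.
- [BNS19] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *ACM Trans. Algorithms*, 2019.
- [CGKMSZ26] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.
- [CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [DDFS14] A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.
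- [DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
- [DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
- [DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
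- [DW13] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- [KLT09] A. Klivans, P. Long, A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM 2009.
- [KT26] D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- [SXW22] J. Su, J. Xu, D. Wang. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. ACML 2022; arXiv:2209.08319.
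- [WHZGX19] D. Wang, L. Hu, H. Zhang, M. Gaboardi, J. Xu. Estimating smooth GLM in non-interactive local differential privacy model with public unlabeled data. arXiv:1910.00482.
- [ZMW17] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. ICML 2017.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Let $\theta$ be the angle between $w$ and $w'$, let $e=(w-w')/\|w-w'\|$, and let $S$ be the disagreement region. In a plane $V$ containing $w$ and $w'$, this region is a double wedge with axis $e$ and half-angle $\theta/2$. Its intersection with the disc of radius $r$ has area $\theta r^2$, so
$$\Pr[S]\ge\theta r^2/U.\tag6$$

If $\theta\le\pi/2$, the part of the double wedge with $|\langle e,x\rangle|<\kappa$ has area $2\kappa^2\tan(\theta/2)$. Its probability is thus at most $2U\kappa^2\theta$. If $\theta>\pi/2$, cut the strip $|\langle e,x\rangle|<\kappa$ in $V$ at distance $\kappa^{-1/3}$ in the direction perpendicular to $e$. The density bound and Chebyshev's inequality show that the strip has probability at most $(4U+1)\kappa^{2/3}$. In both cases, for small $\kappa$, (6) gives
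$$\Pr[S,\ |\langle e,x\rangle|<\kappa]\le\Pr[S]/4.$$

We also have $\Pr[S,\ \|x\|>R]\le\Pr[S]/4$. Under (A1) this holds because $\Pr[S]\ge\alpha$. Under (A2), integrate the rotation-invariant upper bound of (F1) over the wedge, in two and three dimensions. This gives $\mathbb E[\|x_V\|^2\mathbf 1_S]\le C\theta$, and $\mathbb E[\langle e',x\rangle^2\mathbf 1_S]\le C\theta$ for every unit $e'\perp V$. Thus $\mathbb E[\|x\|^2\mathbf 1_S]\le C\theta d$. Markov's inequality and (6) give the claim for large $C_0$.

Hence $\Pr[W(w,w')]\ge\Pr[S]/2$. ∎

### A.2 Proof of Lemma 2

Each $W(w,w')$ is a fixed Boolean combination of $O(1)$ affine halfspaces, intersected with a fixed ball. The family therefore has VC dimension $O(d)$. Apply Lemma 1 and (F3) at levels $\kappa\alpha$ and $\kappa$. With probability $1-\beta$:

- each $W(w,w')$ with $\mathrm{dis}(w,w')\ge\alpha$ contains at least $\kappa\alpha m/2$ public points;
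- each $W(w,-w)$ contains at least $\kappa m/2$ public points, so $N(w)\ge\kappa^2/2$ for all unit $w$.

Let $\eta=c_0\alpha$. The program is feasible because $\langle w^*,\hat\mu\rangle\ge N(w^*)-\eta>0$. Let $\hat w$ be its normalized solution. The optimality condition says that some multiple $\lambda\hat\mu$ is a subgradient of $N$ at $\hat w$. That is,
$$\lambda\hat\mu=\frac1m\sum_js_j\bar q_j,\qquad|s_j|\le1,\qquad s_j\langle\hat w,\bar q_j\rangle=|\langle\hat w,\bar q_j\rangle|.$$
In particular, $\lambda=N(\hat w)/\langle\hat w,\hat\mu\rangle$. Using $\langle\hat w,\mu_{D'}\rangle\le N(\hat w)$ on the left and optimality on the right,
$$\frac{N(\hat w)}{N(\hat w)+\eta}\le\lambda\le\frac{N(w^*)}{N(w^*)-\eta}.$$
Thus $|\lambda-1|\le4\eta/\kappa^2$, and
$$\|\lambda\hat\mu-\mu_{D'}\|\le\lambda\eta+2|\lambda-1|\le10\eta/\kappa^2<\kappa^2\alpha.\tag7$$

Now consider
$$\langle\lambda\hat\mu-\mu_{D'},\hat w-w^*\rangle=\frac1m\sum_j\big(s_j-f_{w^*}(q_j)\big)\langle\hat w-w^*,\bar q_j\rangle.$$
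Every summand is nonnegative, by monotonicity of the subgradient of $|\cdot|$. If $q_j\in W(\hat w,w^*)$, the summand is at least $2\kappa\|\hat w-w^*\|$. So if $\mathrm{dis}(\hat w,w^*)\ge\alpha$, the average is at least $\kappa^2\alpha\|\hat w-w^*\|$. This contradicts (7). ∎

### A.3 Proof of Lemma 3

We have $T_K(1)=1$ and $T_K'(1)=K^2$. Iterating (F5) gives $|T_K^{(j)}|\le K^{2j}$ on $[-1,1]$. Taylor expansion at $1$ now yields the claims about the coefficients.

For $0\le t\le2\Lambda$, the bounds $|T_K|\le1$ and $|T_K'|\le K^2$ give $0\le p(t)\le\min\{1,2\tau/t\}$. By (F1), this range contributes at most $C\tau$ to the second moment.

For $t>2\Lambda$, the bound $|T_K(z)|\le(2|z|)^K$, valid for $|z|\ge1$, gives $|p(t)|\le(2t/\Lambda)^K$. This range contributes at most $(2\sigma\sqrt{2K}/\Lambda)^{2K}\le4^{-K}$. ∎

### A.4 Proof of Lemma 4

Let $\nu$ be the output law on one fixed input, and let $P$ be the output law on any input. By privacy, the measures $(P-e^\epsilon\nu)_+$ and $(e^{-\epsilon}\nu-P)_+$ each have mass at most $\delta$.

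Clip $P$ to lie between $e^{-\epsilon}\nu$ and $e^\epsilon\nu$. If the result has mass below $1$, take the convex combination with $e^\epsilon\nu$ that has mass $1$. If it has mass above $1$, use $e^{-\epsilon}\nu$ instead. The resulting law $P'$ lies between the same two measures. If no mass was removed after clipping, $(P-P')_+$ has mass at most $\delta$. Otherwise $(P'-P)_+$ does. ∎

### A.5 Proof of Lemma 5

We first represent evaluation of polynomials at a point by a smooth kernel supported away from that point.

**Lemma 6.** *Let $J\ge1$ be an integer, $L>0$, $\tau_0=L/J^2$ and $\zeta\le0$. Put $M=\exp(2J\sqrt{|\zeta|/L})$. There is a smooth $g_\zeta$ supported on $[\tau_0,L+2\tau_0]$ such that $\int g_\zeta p=p(\zeta)$ for every polynomial $p$ of degree at most $J$, and*
$$\int g_\zeta^2\le CM^2/\tau_0,\qquad\|g_\zeta^{(i)}\|_\infty\le CM\tau_0^{-i-1}\quad(i=0,1,2).$$

**Proof.** Let $P_0,\dots,P_J$ be the orthonormal Legendre polynomials on $[0,L]$. Let $\omega$ be a smooth probability density on $[\tau_0,2\tau_0]$ with $\int|\omega^{(i)}|\le C\tau_0^{-i}$ for $i\le2$. Define
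$$g_\zeta(t)=\sum_{j=0}^J\int\omega(z)\,P_j(\zeta-z)\,(P_j\mathbf 1_{[0,L]})(t-z)\,dz.$$
Expanding $p(\cdot+z)$ in the Legendre basis and evaluating at $\zeta-z$ gives $\int g_\zeta p=p(\zeta)$.

The classical Legendre polynomial of degree $j$ is bounded by $1$ on $[-1,1]$, and by $(|z|+\sqrt{z^2-1})^j\le e^{j\sqrt{2(|z|-1)}}$ outside. Hence $|P_j|\le CM\sqrt{J/L}$ on $[\zeta-2\tau_0,L]$. Orthonormality and Minkowski's inequality give the $L^2$ bound.

Each summand of $g_\zeta$ is a convolution, so derivatives can be placed on $\omega(z)P_j(\zeta-z)$. By (F5) on $[\zeta-2\tau_0,L]$, the $i$-th derivative of this factor has $L^1$ norm at most $CM\tau_0^{-i}\sqrt{J/L}$. The other factor is bounded by $C\sqrt{J/L}$. Summing over $j$ proves the derivative bounds. ∎

**Proof of Lemma 5.** Below, $t$ and $s$ are standard normal, and $p$ is any polynomial of degree at most $K$.

*A function $a$ with $\mathbb E[a(t)p(t)]=p(0)$.* Apply Lemma 6 with $J=3K$, $L=\sqrt K$ and $\zeta=0$. The kernel $g_0$ is supported on $[K^{-3/2}/9,\sqrt{2K}]$. Set
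$$a(t)=g_0(t)V(t),\qquad V(t)=\Big(1-\frac{t^2}{2K}\Big)^K\Big/\phi(t).$$
Since $(1-t^2/(2K))^Kp(t)$ has degree at most $3K$, we get $\mathbb E[ap]=p(0)$.

On $[0,\sqrt{2K}]$ we have $e^{t^2/2}(1-t^2/(2K))^{K-i}\le e^i$ for $i=0,1,2$. So $|V^{(i)}|\le CK^{i/2}$ there. It follows that
$$\mathbb Ea^2\le CK^{3/2},\qquad\|a\|_{C^2}\le CK^{9/2}.$$

*A function $b$ with $\mathbb E[b(s)p(s)]=\mathbb E[sp(s)]$.* Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Now use the kernels of Lemma 6 with $J=K$ and $L=1$, and define
$$b_0(s)=\int_{-\infty}^0\zeta\,(1-\chi(\zeta/K))\,\phi(\zeta)\,g_\zeta(s)\,d\zeta,\qquad b(s)=s\chi(s/K)+\frac{b_0(s)-b_0(-s)}{\phi(s)}.$$
The two $b_0$ terms reproduce the two tails removed by $\chi$. Thus $\mathbb E[bp]=\mathbb E[sp]$.

The function $b_0$ is supported on $[0,3]$, and
$$\|b_0\|_{C^2}\le CK^6\int_K^\infty u\,\phi(u)e^{2K\sqrt u}\,du\le C\int_0^\infty u^7\phi(u)e^{2u^{3/2}}du\le C.$$
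So $b$ is supported on $[-2K,2K]$, with $\mathbb Eb^2\le C$ and $\|b\|_{C^2}\le CK$.

*Rotation.* Let $e_\psi=(-\sin\psi,\cos\psi)$ and $s_\psi=\langle e_\psi,z\rangle$. Then $t_\psi$ and $s_\psi$ are independent standard normals. For a bivariate $p$ of degree at most $K$,
$$\frac d{d\psi}\mathbb E[p(z)\mathbf 1\{t_\psi>0\}]=\phi(0)\,\mathbb E[s\,p(se_\psi)]=\phi(0)\,\mathbb E[a(t_\psi)b(s_\psi)p(z)].\tag8$$
The first equality follows by differentiating in polar coordinates. The second follows from the properties of $a$ and $b$. Define
$$h_+(z)=-\phi(0)\int_0^\theta a(t_\psi)b(s_\psi)\,d\psi,\qquad h(z)=h_+(z)+h_+(-z).$$
Minkowski's inequality bounds both $\mathbb Eh_+^2$ and $\mathbb Eh^2$ by $C\theta^2K^{3/2}$. Also $\|h\|_{C^2}\le C\theta K^{11/2}$. Since $\theta\le cK^{-6}$, this proves (a).

If $a(t_\psi)b(s_\psi)\ne0$ for some $\psi\in[0,\theta]$, then
$$t_\theta=t_\psi\cos(\theta-\psi)+s_\psi\sin(\theta-\psi)\ge K^{-3/2}/18-2K\theta>0.$$
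So $h_+$ vanishes outside $\{t_\theta>0\}$. Therefore
$$\Delta_+=h_++\mathbf 1\{t_\theta>0\}-\mathbf 1\{t_0>0\},\qquad\Delta_-(z)=\Delta_+(-z).$$
Integrating (8) over $[0,\theta]$ proves (b).

Finally, write $\mathbf 1\{t>0\}=\sum_jc_jH_j(t)$ in orthonormal Hermite polynomials, so that $|c_j|\le1$. The degree-$j$ part of $\mathbf 1\{t_\theta>0\}-\mathbf 1\{t_0>0\}$ has squared norm $2c_j^2(1-\cos^j\theta)\le j\theta^2$. Together with $\mathbb Eh_+^2\le C\theta^2K^{3/2}$, this proves (c) for $j>K$. ∎
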